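# Limits to the amplification of weak changes in a social norm by diverse imitators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly diversity can amplify a weak periodic change of a social norm. We use the public-goods model of Tessone, Sánchez and Schweitzer with mean-field replicator dynamics, cost $c$ and error rate $\epsilon$. The social pressure grows as a power $\gamma\ge1$ of the density of cooperators. We maximize the linear response at frequency $\omega$ over all bounded distributions of the sensitivity to the norm and all stable stationary states. Without contrarians, the spectral amplification factor never exceeds $(c/4+\epsilon^2/c)^2/\omega^2$. For $\epsilon<c/6$ this bound is sharp, and contrarians can exceed it at every frequency. For small $\epsilon/c$ their advantage has a sharp threshold. It is less than a factor of two if $\gamma<7$, and it is unbounded if $\gamma\ge7$, where they can cause a Hopf bifurcation. For the linear norm of the original model and every $\epsilon>0$, we also prove that stationary states obey the same scalar stability rule as under logit dynamics.

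## 1 Introduction

A collection of unequal units can follow a weak signal better than a collection of identical ones. This effect, diversity-induced resonance, was discovered in bistable and excitable systems [1], and later found in linear oscillators [2] and opinion formation [3]. Tessone, Sánchez and Schweitzer [4] observed it in a model of conditional cooperation due to Spichtig and Traxler [5]. There the signal is the strength of a norm against free-riding, and agents differ in their sensitivity to it.

Reference [4] varies the width of a uniform distribution of sensitivities, so it does not tell how large the response could be. It treats the logit dynamics analytically. For the replicator dynamics it gives simulations and conjectures a similar mechanism. It also notes that contrarians, who enjoy breaking the norm, can favor the resonance, and it relates this to the joker effect [6].

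Contrarians are known to sustain oscillations in other models, with delays [7], with imitation of the highest earner [8], or with best responses [9]. Optimal noise distributions are known for suprathreshold stochastic resonance [10]. To our knowledge, no bound valid for all distributions of diversity has been obtained for the model of Ref. [4].

Here we solve the linear response of its replicator dynamics for an arbitrary bounded distribution. For error rates below one sixth of the cost, we find the exact limit of the amplification without contrarians and prove that contrarians can beat it. At low noise we then determine exactly for which powers $\gamma\ge1$ their advantage is bounded. The threshold, $\gamma=7$, recalls Griffith's condition of a Hill exponent above eight for a genetic feedback loop to oscillate [11]. In our case it must hold uniformly over populations with any number of types.

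Section 2 describes the model, and Sec. 3 states the results, first without and then with driving. Section 4 contains the proofs, and Sec. 5 discusses their meaning and limits.

## 2 Model

### 2.1 Economic context

Each agent either contributes to a public good or free-rides. Free-riders face a sanction that grows with the density $n$ of cooperators. A policy maker who can modulate this sanction wants a large change in $n$ for a small effort. An upper bound on the amplification is therefore a lower bound on the effort required, whatever the composition of the society.

### 2.2 Model definition

A *population* is a probability distribution $g$ of the sensitivity $\theta$, with bounded support. Its mean is not prescribed. Agents with $\theta<0$ are *contrarians*. All cooperators receive the same payoff, which exceeds that of a free-rider of sensitivity $\theta$ by

$$h(\theta)=\theta s-c,\qquad s=\alpha(t)\,n^\gamma .$$

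Here $c>0$ is the net cost of contributing, called $\tilde c$ in Ref. [4]. That paper allows an increasing social pressure $s$ and then studies $\gamma=1$. We assume $\gamma\ge1$ throughout.

### 2.3 Evolutionary dynamics

Agents copy a better-paid partner at a rate equal to the payoff difference, and they switch by mistake at rate $\epsilon>0$. Let $x(\theta,t)$ be the cooperating fraction of type $\theta$, let $y=1-x$, and let $h_\pm=\max(\pm h,0)$. The general rate equations, Eqs. (2)–(6) of Ref. [4], read

$$\dot x=(\epsilon+nh_+)\,y-(\epsilon+D)\,x,\qquad n=\int x\,dg,\qquad D=\int h_-\,y\,dg. \tag{1}$$

Under logit dynamics the types can be averaged into a single equation for $n$. In Eq. (1) they relax at different rates, and the system can be infinite-dimensional.

## 3 Results

### 3.1 Setup

We consider stationary states at $\alpha=1$. We always assume that $g$ has no atom at $h=0$, so that Eq. (1) can be linearized. Agents with $h>0$ are *willing*, and those with $h<0$ are *reluctant*. A state is *stable* if the spectrum of the linearization lies in the open left half-plane.

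We drive a stable state with $\alpha(t)=1+\Delta\alpha\cos\omega t$, where $\omega>0$. To first order, $n$ oscillates as $\Delta\alpha\,\mathrm{Re}[\chi(i\omega)e^{i\omega t}]$. The weak-signal limit of the spectral amplification factor $4|\langle n\,e^{i\omega t}\rangle_t|^2/\Delta\alpha^2$ used in Ref. [4] is thus

$$R(\omega)=|\chi(i\omega)|^2 .$$

### 3.2 Dynamics in the unforced model

If the pressure $s$ is held fixed, there is a unique stationary density $F(s)$ (Sec. 4.1). Stationary states therefore correspond to fixed points of $\Phi(n)=F(n^\gamma)$. Under logit dynamics, a state is stable exactly when the analogous map has slope below one.

**Theorem 1.** *Suppose that one of the following holds:*

- *(i) the reluctant agents are absent or have nonnegative mean sensitivity;*
- *(ii) $\gamma=1$;*
- *(iii) $\gamma<7$, and $\epsilon/c$ is below a positive constant depending only on $\gamma$.*

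*Then a stationary state is stable if and only if $\Phi'(n)<1$. If $\Phi'(n)=1$, zero is the only eigenvalue in the closed right half-plane.*

Case (ii) proves a local form of the conjecture of Ref. [4]. Case (i) includes all populations without contrarians. It also includes every uniform distribution with nonnegative mean and lower endpoint at least $-c$. For the parameters of Ref. [4], this covers standard deviations up to $1.7$.

The exponent in case (iii) cannot be improved.

**Theorem 2.** *Let $\gamma\ge7$. For every sufficiently small $\epsilon/c$, there is a family of populations with two types, one of them contrarian, in which a stable state undergoes a Hopf bifurcation while $\Phi'(n)<1$. In particular, Eq. (1) can have nonconstant periodic solutions without driving. If $\gamma>8$, this can happen with a fraction $O(\epsilon/c)$ of contrarians, with all $|\theta|=O(c)$, and with $n\to1$ as $\epsilon/c\to0$.*

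### 3.3 Dynamics under driving

Define

$$R_0(\omega)=\frac1{\omega^2}\Big(\frac c4+\frac{\epsilon^2}{c}\Big)^2 .$$

**Theorem 3.** *Every stable state satisfying (i) has $R(\omega)\le R_0(\omega)$. If $\epsilon<c/6$, then for each $\omega$ the supremum of $R(\omega)$ over stable states without contrarians equals $R_0(\omega)$.*

The supremum is approached with two types, one of which ignores the norm. For $\gamma=1$ and $\epsilon/c\to0$, a quarter of the agents have $\theta=0$ and the rest have $\theta=4c$.

For comparison, homogeneous populations satisfy $\omega^2R\le(\sqrt{c\epsilon}+\epsilon)^2$ (Sec. 4.5). At low noise, optimal diversity thus improves on the best homogeneous population by a factor of at least $(1-o(1))\,c/(16\epsilon)$.

Now let $R_{\max}(\omega)$ be the supremum of $R(\omega)$ over the stable states of all populations, contrarians included.

**Theorem 4.**

- *(a) If $\epsilon<c/6$, then $R_{\max}(\omega)>R_0(\omega)$ for every $\omega$.*
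- *(b) Under (ii) or (iii), there is a constant $C_\gamma$, depending only on $\gamma$, such that for every $\omega$*
$$\omega\sqrt{R_{\max}(\omega)}\le \frac c3+C_\gamma\big(\epsilon+\sqrt{c\epsilon}\big).$$
- *(c) If $\gamma\ge7$ and $\epsilon/c$ is sufficiently small, then $R_{\max}(\omega_0)=\infty$ for some $\omega_0>0$.*

As $\epsilon/c\to0$, the gain $\sup_\omega R_{\max}/R_0$ due to contrarians is therefore at most $16/9+o(1)$ for $\gamma<7$, and infinite for $\gamma\ge7$.

## 4 Analytical approach

From now on we measure $c$, $\theta$ and $\omega$ in units of $\epsilon$. Thus $\epsilon=1$, and low noise means large $c$.

### 4.1 Dynamics without driving

Put $A=nh_+$ and $\lambda=2+D+A$. In a stationary state,

$$x=\frac{1+A}{\lambda},\qquad y=\frac{1+D}{\lambda},\qquad \int Ay\,dg=nD+2n-1. \tag{2}$$

The last identity is the average of Eq. (1). Note that $n\ge1/(2+D)$.

Reluctant agents have $A=0$, so $\int h_-\,dg=D(2+D)/(1+D)$. For fixed $s$ this determines $D$. The function $n\mapsto\int(1+nh_+)/(2+D+nh_+)\,dg$ is concave, positive at $0$ and below one at $1$. It therefore has a unique fixed point, which defines $F(s)$.

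Let $\zeta=\int_{h<0}y\,dg$ be the mass of reluctant free-riders, and set

$$J=D-c\zeta=-s\,\frac{1+D}{2+D}\int_{h<0}\theta\,dg .$$

Always $J\le D$, and condition (i) says that $J\le0$. We also use

$$k=\frac D{1+D},\qquad \mu=2+D-k=2+Dk,\qquad a=\lambda-\mu=A+k .$$

These satisfy $\mu\ge1+D$ and $k/a\le1/(1+A)$. Finally, $\mathbb E[\psi]=n^{-1}\int\psi\,x\,dg$ denotes the average over cooperators.

### 4.2 Linear response to driving

The right side of Eq. (1) is differentiable in $L^1(g)$ at the stationary state. Its derivative is multiplication by $-\lambda\le-2$ plus an operator of finite rank. Hence the spectrum in $\mathrm{Re}\,z>-2$ consists of eigenvalues.

Take perturbations proportional to $e^{zt}$ in that half-plane, and put $v=\delta s/s=\delta\alpha+\gamma\,\delta n/n$. Since $\delta h=(h+c)v$,

$$(z+\lambda)\,\delta x=y\,\delta A-x\,\delta D,\qquad \delta D=Jv-\int h_-\,\delta x\,dg .$$

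Here $\delta A=A\,\delta n/n+(A+cn)v$ for willing agents, and $\delta A=0$ for reluctant ones. Eliminating the reluctant agents gives $\delta D=Jv\,(z+2+D)/(z+\mu)$. We now integrate $\delta x$, using

$$\frac{z+2+D}{(z+\mu)(z+\lambda)}=\frac{k/a}{z+\mu}+\frac{A/a}{z+\lambda}.$$

The result is $\delta n/n=G_0\,\delta n/n+G_1v$, where

$$G_0=\mathbb E\frac{p}{z+\lambda},\qquad G_1=\mathbb E\frac{q}{z+\lambda}-\frac{q_0}{z+\mu},\qquad q_0=J\,\mathbb E\frac ka .$$

For reluctant agents $p=q=0$. For willing agents,

$$p=\frac{(1+D)A}{1+A},\qquad q=\frac{(1+D)(A+cn)}{1+A}-\frac{JA}{a}\ \ge\ \frac{(1+D)\,cn}{1+A}. \tag{3}$$

The inequality follows from $J/a\le D/a\le(1+D)/(1+A)$. Thus

$$\chi=\frac{nG_1}{1-L},\qquad L=G_0+\gamma G_1,$$

and the eigenvalues with $\mathrm{Re}\,z>-2$ are the roots of $L=1$.

Since $p<\lambda$, we have $X:=G_0(0)<1$. Taking $z=0$ gives $\Phi'(n)=\gamma G_1(0)/(1-X)$, so

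$$\eta:=1-L(0)=(1-X)\big(1-\Phi'(n)\big).$$

As $L\to0$ for $z\to+\infty$, stability requires $\eta>0$.

Equation (2) also gives a sum rule in which the distribution no longer appears:

$$n(\mathbb Eq-q_0)=\int Ay\,dg+cn(1-n-\zeta)-nJ=cn(1-n)+2n-1=:b. \tag{4}$$

Only the term with $q_0$ can be negative, so we separate it from the others. Let $\mathsf p$ and $\mathsf q$ be the measures on the $\lambda$ axis obtained by weighting the cooperators with $p$ and $q$.

- If $J\le0$, we add to $\mathsf q$ an atom of mass $|q_0|$ at $\mu$, and set $u=0$.
- If $J>0$, we set $u=\gamma q_0/\mu$, so that $u\le\gamma$.

Both measures are positive and supported in $[\mu,\infty)$. Let $B$ be the mass of $\mathsf q$, let $\mathsf r=\mathsf p+\gamma\mathsf q$, and define

$$G(z)=\int\frac{d\mathsf q}{z+\lambda},\qquad S(z)=\frac\eta z+\int\frac{d\mathsf r}{\lambda(z+\lambda)},\qquad W=\eta+\mu\int\frac{d\mathsf r}{\lambda^2}.$$

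Then

$$\eta+\int\frac{d\mathsf r}{\lambda}=1+u,\qquad \frac{1-L}{z}=S-\frac u{z+\mu}. \tag{5}$$

Suppose that $\eta\ge0$, $\mathrm{Re}\,z\ge0$ and $z\ne0$. Then $\mathrm{Re}\frac{z+\mu}{z}\ge1$ and $\mathrm{Re}\frac{z+\mu}{z+\lambda}\ge\frac\mu\lambda$. It follows that

$$|(z+\mu)S|\ge W>0,\qquad \Big|\frac{1-L}{z}\Big|\ge\Big(1-\frac uW\Big)|S|. \tag{6}$$

When $u=0$, this proves Theorem 1 in case (i).

### 4.3 The bound without contrarians

The next lemma rests on the classical single-crossing form of Chebyshev's integral inequality.

**Lemma 1.** *Let $\eta\ge0$ and $t\in[0,1]$. Suppose that $(t\mathsf p+\gamma\mathsf q)/\lambda$ has a nonincreasing density with respect to $\mathsf q$. Then at $z=i\omega$,*

$$B|S|\ge\big[1-(1-t)X(1-X)\big]\,|G| .$$

*The hypothesis always holds for $t=0$, so $|G|\le\frac43B|S|$.*

*Proof.* We may assume $B>0$. Write $B/G=\sigma+i\omega'$. Inversion maps the half-planes $\mathrm{Re}\ge\mu$ and $\mathrm{Im}\ge\omega$ to discs, which are convex. Since $G/B$ is an average of the numbers $1/(\lambda+i\omega)$, we get $\sigma\ge\mu$ and $\omega'\ge\omega$. Put

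$$H(\lambda)=\mathrm{Re}\,\frac{B/G}{\lambda+i\omega}=\frac{\sigma\lambda+\omega\omega'}{\lambda^2+\omega^2}.$$

Then $H(0)\ge1$, and $H(\lambda)\ge\mu/\lambda$ for $\lambda\ge\mu$.

Moreover $\int(H-1)\,d\mathsf q=0$, and $H-1$ changes sign once on $(0,\infty)$, from positive to negative. So $\int(H-1)\varphi\,d\mathsf q\ge0$ for every nonincreasing $\varphi$. Applying this to the given density,

$$\frac{B|S|}{|G|}\ge\eta H(0)+\int H\frac{d\mathsf r}{\lambda}\ge\eta+\int\frac{t\,d\mathsf p+\gamma\,d\mathsf q}{\lambda}+(1-t)\,\mu\int\frac{d\mathsf p}{\lambda^2}.$$

By Eq. (5), the first two terms on the right add up to $1+u-(1-t)X$. The mass of $\mathsf p$ is at most $1+D\le\mu$, so the Cauchy–Schwarz inequality gives $\mu\int d\mathsf p/\lambda^2\ge X^2$. ∎

*Proof of the upper bound in Theorem 3.* Here $J\le0$, so $nB=b$ and $\omega|\chi|=n|G|/|S|$. Choose $t=\min\{1,cn/(2+D)\}$.

We first check the hypothesis of Lemma 1. For $A>0$ let $\pi(A)=p/q$. The function

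$$\frac A\pi=A+cn+|J|\,\frac{A(1+A)}{(1+D)(A+k)}$$

is increasing and at least $cn$. Hence $\pi'\le\pi/A\le1/(cn)$, and

$$t\pi'\,(2+D+A)\le1+t\pi\le\gamma+t\pi .$$

The density $(\gamma+t\pi)/(2+D+A)$ is therefore nonincreasing. Its limit as $A\to0$ is at most $\gamma/\mu$, which is the density at the atom. Lemma 1 now gives

$$\omega|\chi|\le\frac b{1-(1-t)X}. \tag{7}$$

Put $n_*=\frac12+\frac1c$ and $b_*=\frac c4+\frac1c$. Since $b_*\le cn_*^2$,

$$b=b_*-c(n-n_*)^2\le b_*\big[1-(1-n/n_*)^2\big]. \tag{8}$$

If $t=1$ we are done. Otherwise $D\le c\zeta$ gives $0<1-t\le1-n/(\zeta+2/c)$.

Next, $nX=\int(Ay/\lambda)\,dg\le\int_{h>0}xy\,dg$. Among the willing agents, the cooperators have mass at most $n$, and the free-riders have mass $1-n-\zeta$. Jensen's inequality for $x(1-x)$ thus gives $X\le1-n/(1-\zeta)$.

The denominators $\zeta+2/c$ and $1-\zeta$ have mean $n_*$. By the arithmetic–geometric mean inequality and the convexity of the reciprocal,

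$$(1-t)X\le\Big(1-\frac n{\zeta+2/c}\Big)\Big(1-\frac n{1-\zeta}\Big)\le\Big(1-\frac n{n_*}\Big)^2 .$$

Together with Eqs. (7) and (8), this yields $\omega|\chi|\le b_*$. ∎

### 4.4 Contrarians below the exponent seven

Let $J>0$, so that $D$ and $k$ are positive. Put

$$r=p+\gamma q,\qquad \phi=\frac{ra}{\lambda^2},\qquad Q=\mathbb E\phi .$$

Equation (5) gives $W-u=1-Q$. In view of Eq. (6), the next lemma completes the proof of Theorem 1.

**Lemma 2.** *Under (ii) or (iii), there is $\kappa>0$, depending only on $\gamma$, such that $J>0$ and $\eta\ge0$ imply $1-Q\ge\kappa/(7+2\sqrt c)$.*

*Proof.* Write

$$\ell=\frac{1+\gamma}8<1,\qquad \Gamma=\gamma cn,\qquad K=\Gamma(1+D),\qquad \beta=\frac{\gamma Jk}{\mu^2}.$$

Since $u=\mu\,\mathbb E[\beta/a]$, we have $\eta=1-Q+\mu\,\mathbb E[(\beta-\phi)/a]$. We use the constraint $\eta\ge0$ with a multiplier $d\ge0$:

$$\Psi(d):=\mathbb E\Big[\Big(1-\frac da\Big)\phi+\frac da\,\beta\Big]\ge1-(1-Q)\Big(1+\frac d\mu\Big).$$

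It therefore suffices to find $d\le(6+2\sqrt c)\mu$ with $\Psi(d)\le1-\kappa$.

For willing agents, Eq. (3) gives $\phi=m(A)/\lambda^2$, where

$$m(A)=\Big(1+D-\frac1{1+A}\Big)(8\ell A+\Gamma)-\gamma JA\le(8\ell\mu-\gamma J)A+K. \tag{9}$$

We make two choices of $d$, one for small $\Gamma$ and one for large $\Gamma$.

*First choice.* Take $d=(\mu-\gamma J/(4\ell))_+$. Then $8\ell\mu-\gamma J\le4\ell(\mu+d)$ and $\gamma Jd/\mu^2\le\ell$. Since $\lambda=\mu+a$, we also have $(a-d)/\lambda^2\le1/(4(\mu+d))$. So for every agent,

$$\Big(1-\frac da\Big)\phi\le\ell\,\frac Aa+\frac K{(2+D)^2},\qquad \frac da\,\beta\le\ell\,\frac ka .$$

Using $A+k=a$ and $1/(2+D)\le n$, we obtain

$$\Psi(d)\le\ell+\min\Big\{\frac\Gamma4,\ \frac{\Gamma^2}{\gamma c}\Big\}. \tag{10}$$

*Second choice, for $\Gamma\ge2\gamma$.* From $\mu=2+Dk$ we get

$$\frac{Dk}{\mu^2}\le\min\Big\{\frac1\mu,\frac18\Big\}\le\frac1{\sqrt{8\mu}}. \tag{11}$$

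In particular $\beta\le\gamma/8<\ell$.

The function $m$ is affine in $A$ apart from the term $-(\Gamma-8\ell)/(1+A)$. Since $\Gamma\ge8\ell$, the function $m-\beta\lambda^2$ is concave. It is positive at $A=0$: we have $m(0)=D\Gamma\ge2\gamma D$, while $k/\mu\le1/4$ gives $\beta(2+D)^2\le(5/4)^2\gamma D$.

Let $d$ be the largest value of $A+k$, over all $A\ge0$, at which $m/\lambda^2\ge\ell$. If there is none, let $d=0$. The integrand of $\Psi$ then behaves as follows.

- For a willing agent with $a\le d$, concavity gives $\phi\ge\beta$, so the integrand is at most $\beta$.
- For a willing agent with $a>d$, it is a convex combination of $\phi$ and $\beta$, both below $\ell$.
- For a reluctant agent, it equals $\beta d/k$.

The reluctant agents have weight

$$f_0=\frac{\zeta}{n(1+D)}=\frac{\gamma(D-J)}K$$

under $\mathbb E$. As $J(D-J)\le D^2/4$, they contribute at most $\frac{\gamma^2}{4\Gamma}\frac{Dk}{\mu^2}\,d$ to $\Psi$.

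If $d>0$, Eq. (9) gives $\ell(\mu+d)^2\le8\ell\mu d+K$. Since $K\le\Gamma\mu$, $\Gamma\le8\ell c$ and $\mu\ge2$,

$$d\le6\mu+\sqrt{\Gamma\mu/\ell}\le(6+2\sqrt c)\mu .$$

With Eq. (11) and $8\ell\ge2$, this yields

$$\Psi(d)\le\ell+\frac{\gamma^2}4\Big(\frac6\Gamma+\frac1{\sqrt{2\Gamma}}\Big). \tag{12}$$

*Conclusion.* For $\gamma=1$, use Eq. (10) if $\Gamma\le11/4$, and Eq. (12) otherwise. Both give $\Psi\le15/16$, for every $c$.

For $\gamma<7$, fix $\Gamma_0\ge2\gamma$ so large that Eq. (12) gives $\Psi\le(1+\ell)/2$ for $\Gamma\ge\Gamma_0$. For $\Gamma\le\Gamma_0$, Eq. (10) gives the same bound once $c\ge2\Gamma_0^2/(1-\ell)$. ∎

*Proof of Theorem 4(b).* Note that $b\le c/4+1$. If $J\le0$, Lemma 1 gives $\omega|\chi|\le\frac43b$, which suffices. If $J>0$, Lemma 1 and Eq. (6) give

$$\omega|\chi|\le\frac{\frac43nB+nq_0/W}{1-u/W}=\frac43nB+\frac{\frac43nBu+nq_0}{1-Q}.$$

Since $k/a\le1/(1+A)$, we have $nq_0\le\int(D/\lambda)\,dg\le1$. Hence $nB=b+nq_0\le c/4+2$. By Lemma 2, it remains to bound $nBu$ by an absolute constant.

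Let $I=\mathbb Er$, so that $\gamma B\le I$. Equation (9) implies $m\le8\mu\lambda+\min(K,m)$, and therefore $ra/\lambda\le8\mu+\sqrt{K\phi}$. Also $\mathbb E[r/\lambda]\le1+u\le8$ and $\mathbb E\phi\le1$. Writing $r=\mu r/\lambda+ra/\lambda$, we get

$$I\le16\mu+\sqrt K .$$

If $K\le\mu^2$, then $nBu=(\gamma B/\mu)\,nq_0\le17$.

If $K>\mu^2$, then $I\le17\sqrt K$ and $f_0\le7/\sqrt K$. For willing agents, Eq. (3) gives $k/a\le r/K$. Hence

$$u\le\gamma\,\mathbb E\frac ka\le\gamma\Big(f_0+\frac IK\Big)\le\frac{24\gamma}{\sqrt K},$$

and $nBu\le Iu/\gamma\le408$. ∎

### 4.5 Populations with two types

We construct the examples by prescribing the stationary state. Given $c$, choose $n,D,A>0$ and set

$$V=(1-n)A+1-2n,\qquad \zeta=\frac{V-nD}{A}.$$

Suppose that $n>1/(2+D)$ and $\zeta>0$. These conditions say that $n$ lies strictly between $x_0=1/(2+D)$ and $x_1=(1+A)/\lambda$.

Give a reluctant type the mass $w=(x_1-n)/(x_1-x_0)$, and a willing type the mass $1-w$. Then $w(1-x_0)=\zeta$. The sensitivities

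$$\theta_0=n^{-\gamma}(c-D/\zeta),\qquad \theta_1=n^{-\gamma}(c+A/n)$$

make $(x_0,x_1)$ stationary with the prescribed values. The first type is contrarian exactly when $J=D-c\zeta>0$.

With $a$ and $\lambda$ referring to the willing type, put

$$\Pi=nq_0a=J(wx_0A+nk)=\frac{JV}{1+D},\qquad \tau=A-\frac{\gamma b-1}{n}.$$

Equations (2) and (4) give

$$nG_0=\frac{nD+2n-1}{z+\lambda},\qquad nG_1=\frac{b(z+\mu)-\Pi}{(z+\lambda)(z+\mu)}.$$

Consequently

$$\chi(z)=\frac{b(z+\mu)-\Pi}{z^2+(\mu+\tau)z+N},\qquad N=\mu\tau+\frac{\gamma\Pi}n. \tag{13}$$

The denominator equals $(z+\lambda)(z+\mu)(1-L)$. The state is stable if $\mu+\tau$ and $N$ are positive, and $N>0$ is equivalent to $\Phi'(n)<1$.

*Sharpness in Theorem 3.* Let $c>6$ and $n=n_*$, so that $b=b_*$. Put $A_*=(\gamma b_*-1)/n_*$. Since $b_*-1=c(1-n_*)^2$ and $n_*<2/3$, at $A=A_*$ we have

$$V\ge\frac{c(1-n_*)^3}{n_*}-\frac2c>\frac c{18}-\frac2c>0 .$$

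For $(A,\rho)$ near $(A_*,1)$, choose $D=cV/(\rho A+cn)$. Then $\zeta=\rho D/c>0$ and $n>1/2$, so the construction applies, with $J=(1-\rho)D$.

For $\rho=1$ we get $\theta_0=0$ and $\chi=b_*/(z+A-A_*)$. The state is stable for $A>A_*$, and $R\to R_0$ as $A$ decreases to $A_*$. ∎

*Proof of Theorem 4(a).* In the same family, $N=0$ and $\partial N/\partial A=\mu>0$ at $(A_*,1)$. For $\rho$ slightly below one, the implicit function theorem gives $A$ near $A_*$ with $N=0$. There $\Pi$ is small and positive, and

$$z\chi(z)=b_*\,\frac{z+\mu-\Pi/b_*}{z+\mu-\gamma\Pi/(n\mu)} .$$

At $(A_*,1)$, the inequalities $n>1/2$ and $\zeta>0$ give

$$\gamma b_*=nA_*+1>(1-n)A_*+1>n(2+D)>n\mu .$$

By continuity, $\mu-\Pi/b_*>\mu-\gamma\Pi/(n\mu)>0$. Hence $\omega|\chi(i\omega)|>b_*$ for every $\omega$. For a given $\omega$, a small increase of $A$ makes the state stable and preserves this inequality. ∎

*Proof of Theorems 2 and 4(c).* Choose $A=(\gamma b-1)/n-\mu$, so that $\mu+\tau=0$ and $N=\gamma\Pi/n-\mu^2$. We need $n$ and $D$ with $N>0$. Take

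$$D=\frac{4\gamma c}{\gamma+13},\qquad n=\frac4D .$$

Then $(\gamma b-1)/n=3D+\gamma-13$. As $c\to\infty$, up to errors $O(1/D)$,

$$\mu=D+1,\qquad A=2D+\gamma-14,\qquad V=2D+\gamma-21 .$$

Also $\zeta=1-n-(3+2n)/A=1-11/(2D)+O(D^{-2})$, so the construction applies. Again up to errors $O(1/D)$,

$$\gamma J=\frac{3\gamma-13}4D+\frac{11(\gamma+13)}8,\qquad \frac V{n(1+D)}=\frac{2D+\gamma-23}4 .$$

The product of these two quantities is $\gamma\Pi/n$. Therefore

$$N=\tfrac38(\gamma-7)D^2+O(D)\quad(\gamma>7),\qquad N=\tfrac{15}4D+O(1)\quad(\gamma=7).$$

For all large $c$ we thus have $J>0$ and $N>0$. The eigenvalues are $\pm i\omega_0$, with $\omega_0=\sqrt N$.

Now vary $A$ with $c$, $n$ and $D$ fixed. Since $\partial(\mu+\tau)/\partial A=1$, the eigenvalues cross the imaginary axis with nonzero speed, and the state is stable for slightly larger $A$. The vector field is smooth near the state. Under these conditions, Hopf's theorem [12] gives nonconstant periodic orbits arbitrarily close to the critical state and parameter.

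At the crossing, the numerator of Eq. (13) at $z=i\omega_0$ has imaginary part $b\,\omega_0$. This is nonzero, because $\gamma b=1+n(A+\mu)$. So $R(\omega_0)\to\infty$ as the crossing is approached from the stable side.

For $\gamma>8$ we use a second choice of $n$ and $D$. Let $D=1+\sqrt3$, so that $Dk=2$ and $\mu=4$. Fix $0<\rho<1-8/\gamma$, and put $n=1-\nu/\sqrt c$. With $A$ chosen as before, $A=\gamma\nu\sqrt c+O(1)$, and

$$\sqrt c\,\zeta\to\nu-\frac{1+D}{\gamma\nu}$$

locally uniformly in $\nu>0$. By the intermediate value theorem, we can choose $\nu\to\sqrt{(1+D)/\gamma}$ such that $\zeta=\rho D/c$.

Then $J=(1-\rho)D$ and $V=nD+A\zeta\to D$. Hence $N\to2\gamma(1-\rho)-16>0$, and the crossing argument applies again. Finally $w=O(1/c)$, $\theta_0/c\to1-1/\rho$ and $\theta_1/c\to1$. ∎

*Homogeneous populations.* If the single type is reluctant, then $\chi=b/(z+\mu-\gamma b/n)$. Stability gives $-1\le b<n\mu\le1$.

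If it is willing, then $\chi=b/(z+\tau)$ with $A=(2n-1)/(1-n)$. Stability gives $0<b<1+nA\le1/(1-n)$. Together with $b\le c(1-n)+1$, this yields $b^2\le c+b$.

In both cases $\omega|\chi|\le|b|\le\sqrt c+1$, as stated in Sec. 3.3.

## 5 Discussion and conclusion

The sum rule (4) explains why the benefit of diversity is limited. The immediate effect of a change in the norm depends only on the level of cooperation, and it is largest near one half. At low noise a homogeneous society cannot rest stably at that level. A suitable share of agents who ignore the norm can hold it there, close to a tipping point. For $\epsilon<c/6$, no finer distribution without contrarians does better.

Contrarians add a single relaxation mode of negative weight. A rise in cooperation makes them better off as free-riders, and so more attractive to imitate. Under a linear norm this delayed feedback can raise the maximal response by a bounded factor, but it cannot destabilize a state with $\Phi'(n)<1$. At low noise it can do so exactly when $\gamma\ge7$. The replicator dynamics then resonates at a frequency of its own, which the scalar logit dynamics cannot do.

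These results concern infinite populations and the limit $\Delta\alpha\to0$ at fixed frequency. Our examples approach marginal stability, where linear response requires ever smaller signals. The theorems therefore do not describe the finite-amplitude switching simulated in Ref. [4]. We have not determined whether the periodic orbits are stable, or whether every unforced trajectory converges when $\gamma=1$. Two quantities also remain open: the critical exponent at larger noise, and the exact low-noise value of $\sup_\omega\omega\sqrt{R_{\max}}/c$ for $\gamma<7$, which our bounds place between $1/4$ and $1/3$.
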